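# Weak Synapses Suffice: Capacity of Noisy Neural Networks for Lifelong Learning of General Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a sparse random network can learn over a lifetime, one interaction at a time, when its neurons are unreliable and all its synapses are weak. The network has $n$ neurons of expected degree $d$. Its synapses have root mean square strength at most $1/k$, in units of the noise in a neuron's potential. At every step, every neuron also misfires with a fixed probability, which may be any constant below $\frac12$.**

**For $\sqrt d\le k\le d/n^{\delta}$ and $d\le n/(\ln n)^2$, we show that the number of composable associations that can be recalled in constant time is**
$$\Theta\!\left(\frac{nd^2}{k^2\log n}\right).$$
**The upper bound holds for every learning algorithm and every way of representing items. The lower bound is attained by a local one-shot rule, the Voting Mechanism, in which no weight exceeds $(\ln n)^2/k$. At $k=\sqrt d$ it stores a constant number of bits per synapse. Strengthening the synapses to $k=1$ can gain at most a logarithmic factor more.**

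**The same capacity is available for tasks other than association. The network can simulate a random access machine with that many rewritable words, in real time, for a lifetime of any fixed polynomial length. In particular it supports all four of Valiant's cognitive primitives, arbitrarily interleaved.**

***Keywords*—neural computation; neuroidal model; associations; weak synapses; noise; capacity**

## I. Introduction

Valiant [V17] asked how a sparse random network can acquire many pieces of knowledge, each from one interaction, retain them, and evaluate them quickly in composition. He studied the task of association. His Basic Mechanism, which uses direct connections, has capacity at most $d^2/k^2$ in the composable setting. His Expansive Mechanism comes within logarithmic factors of $nd$, the number of synapses. It does so through relay neurons that a single incoming spike can fire. He presents this as support for the Strong Synapse Hypothesis of [V94].

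Three questions remain.

1. *Are strong synapses needed?* Whether cortex uses them in this way is unknown. They are also sensitive to noise: at a constant rate of spontaneous firing, almost every relay would receive a spurious spike at every step.
2. *How does synaptic strength limit an arbitrary mechanism?* Apart from a counting bound, the limits in [V17] concern two particular algorithms.
3. *Does the capacity extend to other tasks?* Valiant's seventh requirement asks for association, supervised memorization, hierarchical memorization and inductive learning in one system. His capacity theorems cover the first.

We answer these questions in a noisy version of his model. The main idea is to give up the requirement that an individual storage neuron know the answer. During a recall, its firing probability moves toward the right answer by only about $\sqrt{(\log n)/n}$. A vote among a constant fraction of all the neurons detects this bias. No neuron has enough inputs to count the vote, but a constant number of randomly connected layers can count it together. The main difficulty is to prove that crosstalk, random wiring and misfires, after passing through a threshold, leave no systematic error as large as this bias.

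Our setting is harder than that of [V17] in having noise and no strong synapses. It is more permissive in the following respects:

- The mechanism chooses the sets of neurons that represent items. They are not independent random sets, and activity is dense.
- Weights may have either sign, and a plastic weight is a counter of $O(\log n)$ bits.
- The initial weights are structured, although they are chosen without seeing the graph.
- Time is synchronous, and an operation takes a constant number of steps rather than one or two.

Our results therefore do not contradict his. They show that neuron numbers, connection numbers and synaptic strength do not by themselves impose the $d^2$ barrier.

## II. The Neuroidal Model with Noise

The network is the random directed graph $G_{n,d}$. Each ordered pair of neurons belongs to the edge set $E$ independently with probability $p=d/n$. A neuron $v$ has a firing bit $f_v\in\{0,1\}$, a fixed threshold $\theta_v$, and one of a constant number of states. At each step its *potential* is
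$$I_v=\sum_{u:(u,v)\in E}w_{uv}f_u-\theta_v+Z_v,$$
where $Z_v$ is a fresh standard Gaussian. Its *decision* is $\mathbf 1[I_v>0]$. Its next firing bit is this decision, inverted with probability $\epsilon$. These *misfires* are independent, and $0\le\epsilon<\frac12$ is a constant. The environment supplies input by setting the decisions of designated neurons.

Updates are local. The next state of $v$ depends only on its state and $I_v$. A synapse is either fixed or plastic. The next weight of a plastic synapse depends only on $w_{uv}$, $f_u$, $I_v$ and the state of $v$. These update rules are applied exactly.

A *mechanism* specifies the thresholds, update rules, initial configuration, and conventions for input and output. For each ordered pair it specifies the initial synapse to be used if that edge exists. These choices may be random, but are independent of the graph.

The network has *strength* $1/k$ if
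$$\sum_{(u,v)\in E}w_{uv}^2\le nd/k^2. \tag{1}$$
We measure weights against the noise because, without noise, any synapse can be made decisive by holding its neuron just below threshold. Here one spike changes a firing probability by at most the magnitude of its weight, whatever the other inputs are. Our upper bound assumes only (1), so it allows some strong synapses. Our construction uses none.

## III. Relations to Previous Work

The closest work is [V17], which builds on Willshaw nets [WBLH69]. Valiant [V05] gave algorithms for memorization and association with weak synapses. Feldman and Valiant [FV09] studied the capacity for mixtures of tasks by simulation.

Bogacz, Brown and Giraud-Carrier [BBG01] observed that a Hebbian network can *recognize* far more patterns than it can recall, a number proportional to its number of synapses. Greve et al. [GSD+09] optimized this by a signal-to-noise analysis. Our vote can be viewed as reducing recall to many simultaneous recognition tests. Kushnir and Fusi [KF18] used collective readout by neurons of limited connectivity to obtain classification capacity linear in the number of input neurons. Superimposing data on counters is also the principle of Kanerva's memory [K88] and of linear sketches [AMS99].

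Dabagia, Papadimitriou and Vempala [DPV23] simulate $T$ steps of a Turing machine in a related random model, using areas of at least $2T^2$ neurons. That guarantee provides order $\sqrt n$ tape cells, whereas ours provides order $nd/\log n$ words with random access. The neuro-RAM of [LMP17] is a designed circuit that indexes a vector of input activity, rather than a learned memory.

We borrow several other ideas. Carrying a bit on a bundle of neurons is due to von Neumann [vN56]. The hashing is Thorup's [T13]. Memory is refreshed by global rebuilding [O83]. Measuring the information in weights by adding Gaussian noise appears in [HvC93].

## IV. Associations and Programs

Fix an integer $c\ge3$. An *item* is an integer in $[0,n^c)$. There are two requests, *associate*$(X,Y)$ and *recall*$(X)$. The correct answer to the second is the item most recently associated with $X$, or *blank* if there is none. Any number of sources may share a target, and targets may themselves be sources.

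**Definition 1** A mechanism has *capacity* $C<n^c$ at strength $1/k$ and delay $\tau$ if the following holds. Present any sequence of at most $n^c$ requests, one every $\tau$ steps, of which at most $C$ are associate requests. Then, with probability at least $1-n^{-c}$, (A) every recall is answered correctly within $\tau$ steps without changing any weight, and (B) inequality (1) holds throughout.

A *program* is a fixed finite program for a random access machine with words of $O(\log n)$ bits. Its instructions are addition, subtraction, multiplication, comparison, branching, input, output, load and store. Its memory is initially zero.

**Definition 2** A mechanism *runs a program in real time with $C'$ cells* at strength $1/k$ if the following holds for every input sequence on which the program uses only cells $1,\dots,C'$. With probability at least $1-n^{-c}$, it simulates the first $n^c$ instructions, in $O(1)$ steps each, while satisfying (1).

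Both guarantees also cover inputs chosen in response to earlier answers. Once the environment's own random choices are fixed, it issues a fixed sequence up to the first wrong answer.

## V. Relations Among the Parameters

Write $L=\ln n$ and $\gamma=1-2\epsilon$. For the construction we fix $\delta>0$ and assume
$$\sqrt d\le k\le d/n^\delta,\qquad d\le n/L^2. \tag{2}$$
Throughout, $n$ is sufficiently large. Implicit constants may depend on $\delta,\epsilon,c$ and the program.

Let $q$ be a power of two with $n^{\delta/8}\le q<2n^{\delta/8}$. Then
$$d/k=\Omega(q^8),\qquad d=\Omega(q^{16}),\qquad pL^2\le1. \tag{3}$$
A *digit* is an element of $[q]=\{0,\dots,q-1\}$. Choose a constant $D$ such that every word, and every integer up to $n^c$, fits in $D$ digits. A *key* is a string of $\ell=2D+1$ digits. Put $t=16\ell$. Each key $x$ has $t$ *characters* $x_1,\dots,x_t\in[q]$, given by the fixed hash function of Proposition 2 below.

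Let $\Phi$ and $\varphi$ be the Gaussian distribution and density functions, and let $\varphi_0=\varphi(0)$. Set
$$N=\lfloor n/7\rfloor,\qquad \kappa=\gamma^22^{1-2t},\qquad \mu=80\sqrt{cL/n}.$$
Define the learning increment $\eta$ and the update budget $C_0$ by
$$\mu=\gamma2^{-t}\varphi_0\,\kappa pN\eta,\qquad C_0=\left\lfloor\frac1{100\eta^2k^2}\right\rfloor=\Theta\!\left(\frac{nd^2}{k^2L}\right). \tag{4}$$
Since $k^2\ge d$, we have $\eta^2dC_0\le\frac1{100}$.

## VI. The Voting Mechanism

The mechanism consists of a controller and three *tables*. In a table each key is blank or holds a digit. A table supports four operations: *add* a digit to a blank key, *subtract* the digit that a key holds, *read* a key, and *clear* all keys. Additions and subtractions are called *updates*. A schedule of these operations, performed one at a time, is *legal* if between clears it has at most $C_0$ updates in all, and at most $2q$ for each key.

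**The controller.** This is a synchronous circuit of AND, OR and NOT gates of unbounded fan-in, with a constant number of digit registers. It holds a digit by turning on one of $q$ gates. Any function of two digits can then be computed with $q^2$ AND gates followed by $q$ OR gates. Thus $O(q^2)$ gates suffice for any fixed control program, including word arithmetic and hashing, with constant time per instruction.

Each gate is represented by its own *pool* of $m=\Theta(n/q^2)$ neurons. We choose $m$ so that all pools, including those introduced below, fit in $N$ neurons. Put
$$w_0=\frac q{\gamma pm}=\Theta(q^3/d).$$
A neuron *listens* to a gate with integer coefficient $j$ if its synapses from that pool have weight $jw_0$, and $\epsilon pm\,jw_0$ is added to its threshold. This correction cancels the expected spontaneous input. Its *level* is the sum of its coefficients over the gates that are on. Its expected corrected input is $q$ times its level. To test whether the level exceeds a half-integer $h$, we add $qh$ to the threshold. This implements every gate.

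An item in a register is thus a set of $Dm$ neurons. A recall will replace the source by the target in the same register, so recalls compose.

Each table has a *key layer* $A$ and a *storage layer* $B$, of $N$ neurons each. Only the synapses from $A$ to $B$ are plastic, and they start at zero. All weights not specified are zero. Neurons in these layers have *labels* made of independent uniform signs.

**The key layer.** The label of $u\in A$ consists of signs $T_u(i,a)$ and $\sigma_{u,i}$, for $1\le i\le t$ and $a\in[q]$. Put $\sigma_u=\prod_i\sigma_{u,i}$. We say that $u$ is *open* for $x$ if $T_u(i,x_i)=1$ for all $i$. It *matches* $x$ if $T_u(i,x_i)=\sigma_{u,i}$ for all $i$.

The *read pattern* of $x$ consists of the open neurons. The *write pattern* consists of the matching neurons with $\sigma_u=1$ and the nonmatching neurons with $\sigma_u=-1$.

To produce these patterns the controller has two gates for each $(i,a)$, a read line and a write line. Neuron $u$ tests whether its level exceeds $t-\frac12$, with these nonzero coefficients:

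- $1$ from read line $(i,a)$ if $T_u(i,a)=1$;
- $1$ from write line $(i,a)$ if $\sigma_u=1$ and $T_u(i,a)=\sigma_{u,i}$;
- $t$ from write line $(i,a)$ if $\sigma_u=-1$ and $T_u(i,a)\ne\sigma_{u,i}$.

Turning on the $t$ read lines $(i,x_i)$, or the $t$ write lines, produces the corresponding pattern. With all lines off the layer *rests*, and only misfires occur.

**The storage layer.** The label of $v\in B$ consists of a sign $\pi_v$ and signs $T_v(i,a)$, for $0\le i\le t$ and $a\in[q]$. Define
$$b_v(x)=\prod_{i=1}^tT_v(i,x_i),\qquad U_v(a)=\pi_vT_v(0,a),\qquad U_v(\text{blank})=0.$$
Again $v$ is *open* for $x$ if $T_v(i,x_i)=1$ for $1\le i\le t$.

For each $0\le i\le t$ and $a\in[q]$ there are two *selector* gates, $(i,a,+)$ and $(i,a,-)$. Neuron $v$ listens with coefficient $-1$ to $(i,a,T_v(i,a))$. The positive selectors are never on. They ensure that all storage neurons listen to equally many pools. Each $v$ also listens to three *command* gates, add, subtract and clear, with coefficients $t+2$, $t+3$ and $t+4$. Its threshold consists of the corrections alone.

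A storage neuron has states $0,+1,-1$, and starts in state $0$. Its rule is as follows.

- *In state $0$, let $j$ be the integer nearest to $I_v/q$. If $1\le j\le t+3$, enter state $\pi_v(-1)^{j-t}$. If $j\ge t+4$, set all incoming plastic weights to zero.*
- *In state $s=\pm1$, add $\eta s(2f_u-1)$ to each plastic weight $w_{uv}$, and return to state $0$.*

**Updates.** To add or subtract $a$ at key $x$, the controller turns on the following for one step: the command gate, the selectors $(0,a,-)$ and $(i,x_i,-)$ for $1\le i\le t$, and the write lines of $x$. At the next step the key layer shows the write pattern, and $v$ is in state $yU_v(a)b_v(x)$. Here $y=1$ for add and $y=-1$ for subtract. The weights then change once. A clear uses its command gate alone.

**Reads.** To read $x$, the controller turns on its read lines, and one step later the selectors $(i,x_i,-)$ for $1\le i\le t$. These inhibit the storage neurons that are not open for $x$. The ensuing firing defines the *vote* for each digit $a$:
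$$\Delta_a=\frac1N\sum_{v\in B}U_v(a)f_v.$$

Each digit has its own *amplifier*. Let $J$ be the largest integer with $q^{2J}\le1/(q\mu)$, and put $G=(q\mu)^{-1/J}$. Then $1\le J=O(1)$ and $q^2\le G\le q^4$. Stage $0$ is $B$, with $N_0=N$ neurons and signs $\operatorname{sgn}(v)=U_v(a)$. Each stage $j=1,\dots,J$ has $N_j=2m$ neurons of threshold zero, in one pool of each sign. A synapse from $u$ in stage $j-1$ to $v$ in stage $j$ has weight
$$\operatorname{sgn}(u)\operatorname{sgn}(v)\,w_j,\qquad w_j=\frac G{\gamma\varphi_0pN_{j-1}}=O(q^6/d).$$

Stage $J$ feeds an *answer gate* for $a$ through weights $\operatorname{sgn}(u)q^2/(2pm)$. This gate has threshold $q/2$, before correction. It listens with coefficient $-q$ to a *hold* gate, which is on except when the vote of a read reaches stage $J$. The controller takes the digit whose answer gate comes on, or blank if none does.

By (3), all fixed weights are $O(q^6/d)=o(1/k)$.

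## VII. Summary of Our Results

The following hold under (2), for every constant misfire probability below $\frac12$.

(I) *The Voting Mechanism has capacity $\Omega(nd^2/(k^2\log n))$ with constant delay, and no weight exceeds $(\ln n)^2/k$* (Theorem 2).

For $d=\sqrt n$ and $k=\sqrt d$ this is order $n^{3/2}/\log n$. The Expansive Mechanism, in its own setting, attains order $n^{3/2}/(\log n)^2$.

(II) *It runs any program in real time with the same order of rewritable cells. Hence it supports all four primitives together* (Theorem 3 and Corollary 3.1).

(III) *Every mechanism with delay $\tau$ satisfies $C\log n=O(nd\log(1+\tau d/k^2)+n)$. Thus (I) is optimal to a constant factor* (Theorem 4 and Corollary 4.1).

## VIII. Some Probabilistic Inequalities

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. Our estimates are uniform, so polynomially many such events hold together w.o.p. By Markov's inequality, if an event holds w.o.p., then w.o.p. its conditional failure probability, given any specified collection of variables, is negligible.

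**Proposition 1** (Hoeffding, Bernstein) *Let $W$ be a sum of $M$ independent variables, each confined to an interval of length $b$.*

*(i) $\Pr[|W-\mathbb EW|\ge y]\le2\exp(-2y^2/(Mb^2))$.*

*(ii) If $\operatorname{Var}W\le s^2$ and $bL\le s$, then $|W-\mathbb EW|\le Ls$ w.o.p.*

A *simple tabulation* function $[q]^\ell\to[q]^t$ looks up one string for each input digit and takes their bitwise exclusive-or. The controller can therefore compute it. The next statement is Theorem 1(b) of [T13], with his $\varepsilon=\frac14$.

**Proposition 2** *For constant $\ell$, $t=16\ell$, and every sufficiently large power of two $q$, there is a simple tabulation function $x\mapsto(x_1,\dots,x_t)$ with this property: every nonempty set $\mathcal K$ of at most $q^{1/(5\ell)}$ keys has more than $\frac34t|\mathcal K|$ distinct pairs $(i,x_i)$.*

In particular, distinct keys have distinct character strings. Let $K=n^{\Omega(1)}$ be the largest even integer with $K+1\le q^{1/(5\ell)}$.

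**Proposition 3** *Let $\chi=\sum_xa_xb_v(x)$, where the $a_x$ are fixed reals with $\sum_xa_x^2=S$. Then*

*(i) $\mathbb E\chi^2=S$;*

*(ii) $|\chi|\le L\sqrt S$ w.o.p.;*

*(iii) $|\mathbb E\sin(s\chi)|\le(es^2S/K)^{K/2}$ for every real $s$.*

*If $a_{x^*}=0$, the same statements hold conditioned on $v$ being open for $x^*$.*

**Proof** By Proposition 2, more than $t|\mathcal K|/2$ of the pairs $(i,x_i)$ of such a set occur exactly once. So the product of the $b_v(x)$ over any nonempty set of at most $K$ keys has mean zero. If the set omits $x^*$, adjoin $x^*$ to it. More than $t$ pairs then occur exactly once, and one of these does not belong to $x^*$. Hence the product has mean zero even given the entries $T_v(i,x_i^*)$.

In both cases the first $K$ moments of $\chi$ are those obtained from independent signs. This gives (i). The odd moments among them vanish, and $\mathbb E\chi^{2r}\le(2r-1)!!\,S^r$ for $2r\le K$. Taking $r=\lceil L\rceil$ bounds the failure probability in (ii) by $(2r/L^2)^r$, which is negligible.

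For (iii), the Taylor polynomial of $\sin(s\chi)$ of degree $K-1$ has mean zero. The expected absolute remainder is at most
$$\frac{s^K\mathbb E\chi^K}{K!}\le\frac{(s^2S/2)^{K/2}}{(K/2)!}\le(es^2S/K)^{K/2}.\qquad\blacksquare$$

## IX. Realizing Tables by the Voting Mechanism

**Theorem 1** *Assume (2). Fix an input sequence lasting $O(n^c)$ steps on which the controller, given correct answers, issues a legal schedule to each table. Then with probability at least $1-n^{-c}$ the following hold throughout: every gate pool has its intended bit as its majority; weights change only in updates and clears; inequality (1) holds; and every weight has magnitude at most $L^2/k$.*

**Proof** (A) *The ideal run.* Using the same graph, labels and noise, define a second run. In it, the decisions of gate neurons and key neurons are replaced by the intended ones. Answer gates count as gates, but amplifier pools do not. The state changes and clears of storage neurons are also replaced by the intended ones. Misfires still occur, and storage and amplifier neurons fire according to their potentials.

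If every replacement agrees with what the neuron's potential dictates, then the two runs coincide, by induction on time. So it suffices to analyze the ideal run.

Let $\mathcal F$ denote all the firing bits of gate neurons and key neurons in that run. *It is independent of the graph and of the storage labels.* Below we fix a table and a time, and we take a union bound at the end.

(B) *Gates and key neurons.* Given a neuron's label, its input from gate pools is a sum of independent terms of magnitude at most $qw_0$. The variance is at most $d(qw_0)^2$. By Proposition 1(ii), w.o.p. the corrected input differs from $q$ times the level by at most
$$Lqw_0\sqrt d=O(Lq^4/\sqrt d)=o(1).$$
Also $|Z_v|\le L$ w.o.p. The margin is at least $q/2$, so all key neurons, and all gates other than answer gates, decide correctly w.o.p.

By Proposition 1(i), w.o.p. each gate pool has $\epsilon m\pm L\sqrt m$ misfires. Its majority is therefore its intended bit.

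(C) *The plastic input.* Let $n_{x'}$ be the number of updates to key $x'$ since the last clear. Keys with $n_{x'}=0$ contribute nothing below. Suppose the $j$th update to $x'$ has sign $y_j$ and digit $a_j$, and that $f_u^{(j)}$ is the firing bit of $u$ during it. Put
$$\omega_{uv}(x')=\sum_{j=1}^{n_{x'}}y_jU_v(a_j)(2f_u^{(j)}-1).$$
Then
$$w_{uv}=\eta\sum_{x'}b_v(x')\,\omega_{uv}(x'). \tag{5}$$
We use (5) to define $w_{uv}$ for every pair in $A\times B$, whether or not it is an edge.

Let $\alpha_u(x')$ be $1$ if $u$ is in the write pattern of $x'$, and $-1$ otherwise. Let $a'$ be the current content of $x'$, possibly blank. Given the labels, $\omega_{uv}(x')$ is a sum of $n_{x'}$ independent $\pm1$ variables, and its mean is $\gamma\alpha_u(x')U_v(a')$. Thus, given the labels,
$$|\omega_{uv}(x')|\le2q,\qquad \mathbb E\,\omega_{uv}(x')^2\le2n_{x'}. \tag{6}$$

Suppose the key layer now shows the read pattern of $x$, with firing bits $r_u$. Let $a^*$ be the content of $x$. We have
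$$\alpha_u(x')=\sigma_u\,(2\cdot\mathbf 1[u\text{ matches }x']-1).$$
Averaging over the $\sigma_{u,i}$ gives $2^{1-t}\prod_iT_u(i,x'_i)$. Given the label, $r_u$ has mean $\epsilon+\gamma\mathbf 1[u\text{ open for }x]$ and is independent of earlier misfires. So, given $U_v$, the variables $\xi_u=r_u\omega_{uv}(x')$ are independent over $u$, with
$$\mathbb E\xi_u=\kappa\,U_v(a^*)\,\mathbf 1[x'=x]. \tag{7}$$
Put $z_v(x')=\sum_{u\in A}\mathbf 1[(u,v)\in E]\,\xi_u$. By (6), (7) and Proposition 1(ii), w.o.p.
$$\big|z_v(x')-\kappa pN\,U_v(a^*)\mathbf 1[x'=x]\big|\le L\sqrt{d\,n_{x'}}. \tag{8}$$

The plastic input to $v$ is $V_v=b_v(x)\psi_v+\chi_v$, where the signal and the crosstalk are
$$\psi_v=\eta z_v(x),\qquad \chi_v=\eta\sum_{x'\ne x}b_v(x')z_v(x').$$
Write $S_v=\eta^2\sum_{x'\ne x}z_v(x')^2$ and $\psi_0=\eta\kappa pN=\Theta(\mu)$. The $z_v(x')$ are independent of the entries $T_v(i,a)$ with $i\ge1$. Hence (8), (4) and Proposition 3(ii) give, w.o.p.,
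$$\psi_v=\psi_0\,(U_v(a^*)+o(1)),\qquad S_v\le L^2,\qquad|\chi_v|\le L^2. \tag{9}$$

If the key layer rests, the mean in (7) is zero for every key, and the same argument gives $|V_v|\le L^2$. A storage neuron in state $0$ sees only a resting layer or a read pattern. By (B), its potential is then within $o(q)$ of $q$ times its level. So all state changes and clears are as intended w.o.p.

We also need a sharper bound on the average crosstalk during a read. For $x'\ne x$, Proposition 1 gives, w.o.p.,
$$\sum_u\xi_u^2\le3Nn_{x'},\qquad\Big|\sum_u\xi_u\Big|\le L\sqrt{2Nn_{x'}}.$$
When these hold, averaging over the edges gives
$$\mathbb E[z_v(x')^2\mid\mathcal F,U_v]\le p\sum_u\xi_u^2+p^2\Big(\sum_u\xi_u\Big)^2\le pNn_{x'}(3+2pL^2)\le d\,n_{x'}.$$
Since $S_v$ is always polynomially bounded, we may sum over $x'$ and average over $U_v$. We obtain, w.o.p.,
$$\mathbb E[S_v\mid\mathcal F]\le\tfrac1{100}+o(1). \tag{10}$$

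(D) *The weights.* By Proposition 1(i), $|\omega_{uv}(x')|\le2L\sqrt{n_{x'}}$ w.o.p. Applying Proposition 3 to (5), and using (6), we get
$$|w_{uv}|\le2\eta L^2\sqrt{C_0}\le L^2/k\ \text{ w.o.p.},\qquad\mathbb Ew_{uv}^2\le2\eta^2C_0\le\frac1{50k^2}.$$
Partition $A\times B$ into $N$ perfect matchings. Within one matching the variables
$$\mathbf 1[(u,v)\in E]\min(k^2w_{uv}^2,L^4)$$
are independent. By Proposition 1(ii), their sum is at most $pN/50+L^5\sqrt d\le d/100$ w.o.p. So the three tables contribute at most $3Nd/(100k^2)$ to (1). The fixed weights contribute $o(nd/k^2)$, since $|E|\le2nd$ w.o.p. This proves both weight bounds.

(E) *The vote.* We show that, for each read and each digit $a$,
$$\big|\Delta_a-\mu\mathbf 1[a=a^*]\big|\le\mu/5 \tag{11}$$
except with probability $2n^{-4c}+n^{-\omega(1)}$.

Fix an outcome of $\mathcal F$ for which (10) and the misfire counts in (B) hold, and for which (9) and the input estimate in (B) fail with negligible conditional probability. These conditions hold w.o.p. All expectations in this part are conditioned on that outcome.

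The terms $U_v(a)f_v$ are now independent and identically distributed, since each depends only on the label, incoming edges and noise of $v$. By Proposition 1(i), their average is within $\mu/10$ of its mean except with probability $2e^{-N\mu^2/200}\le2n^{-4c}$. It remains to find that mean to within $\mu/10$.

Let $\rho_v$ be the corrected input to $v$ from gate pools. Then $v$ fires with probability $\epsilon+\gamma\Phi(\rho_v+V_v)$. The term $\epsilon$ contributes nothing, as $\mathbb EU_v(a)=0$. If $v$ is not open then $\rho_v+V_v\le-q/2$ w.o.p., so the other term is negligible. Write $\mathbb E_o$ for expectation given that $v$ is open, an event of probability $2^{-t}$.

Reversing $\pi_v$ reverses $U_v(a)$ and $V_v$, and preserves $\rho_v$ and openness. Therefore
$$\mathbb E[U_v(a)f_v]=\gamma2^{-t-1}\,\mathbb E_o[U_v(a)h(V_v,\rho_v)]+o(\mu), \tag{12}$$
where
$$h(y,\rho)=\Phi(\rho+y)-\Phi(\rho-y)=\Phi(y+\rho)+\Phi(y-\rho)-1.$$
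Note that $|\partial h/\partial\rho|\le|\rho|$. We evaluate (12) in three steps.

*Removing the dependence of $\rho_v$ on the label.* All the gates to which an open neuron listens are off. Let $M_v$ be the number of firing neurons in its $(t+1)q$ selector pools. Put $M_0=\lfloor\epsilon(t+1)qm\rfloor$. For every open label,
$$|M_v-M_0|=O(qL\sqrt m)=O(L\sqrt n).$$
Given the label and the edges from $A$, the variable $\rho_v$ has the law of $\rho(M_v)$, where
$$\rho(M)=\rho'-w_0\operatorname{Bin}(M,p).$$
Here $\rho'$ is the command input minus the threshold. It is independent of the binomial, and its law does not depend on the label. For $M$ between $M_0$ and $M_v$,
$$\mathbb E\rho(M)^2=O\big(w_0^2(d+p^2L^2n)\big)=O(w_0^2d)=o(1).$$
Increasing $M$ by one subtracts $w_0$ with probability $p$. Uniformly in $y$, this changes $\mathbb Eh(y,\rho(M))$ by at most $pw_0(\mathbb E|\rho(M)|+w_0)$. So replacing $M_v$ by $M_0$ costs
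$$O(L\sqrt n\cdot pw_0^2\sqrt d)=O(Lq^6/\sqrt{nd})=o(\mu).$$
In (12) we may therefore replace $h(V_v,\rho_v)$ by $H(V_v)$, where $H(y)=\mathbb Eh(y,\rho(M_0))$. An open neuron has $b_v(x)=1$, so $V_v=\chi_v+\psi_v$.

*Crosstalk alone gives negligible bias.* The Fourier formula for $\Phi$ gives
$$H(y)=\frac2\pi\int_0^\infty\frac{\sin sy}s\;\mathbb E\cos(s\rho(M_0))\;e^{-s^2/2}\,ds.$$
Condition on openness, on $U_v$, and on the edges from $A$, and suppose $S_v\le L^2$. By the conditional form of Proposition 3(iii), the range $s\le L$ contributes at most $(eL^4/K)^{K/2}$ to $|\mathbb EH(\chi_v)|$. The range $s>L$ contributes $O(e^{-L^2/2})$. Both are negligible. Since $|H|\le1$ and $S_v\le L^2$ w.o.p., $\mathbb E_o[U_v(a)H(\chi_v)]$ is negligible.

*The signal.* From $\varphi_0(1-y^2/2)\le\varphi(y)\le\varphi_0$ we have
$$0\le2\varphi_0-H'(y)\le\varphi_0\big(y^2+\mathbb E\rho(M_0)^2\big).$$
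The mean value theorem then gives
$$|H(\chi_v+\psi_v)-H(\chi_v)-2\varphi_0\psi_v|\le2\varphi_0|\psi_v|\,(\chi_v^2+\psi_v^2+o(1)).$$
Openness is independent of $U_v$ and of the $z_v(x')$. Thus $\mathbb E_o[U_v(a)U_v(a^*)]=\mathbf 1[a=a^*]$. By Proposition 3(i) and (10), $\mathbb E_o\chi_v^2\le\frac1{100}+o(1)$. All the variables are polynomially bounded, so failures of (9) contribute negligibly. Hence
$$\big|\mathbb E_o[U_v(a)H(V_v)]-2\varphi_0\psi_0\mathbf 1[a=a^*]\big|\le2\varphi_0\psi_0\big(\tfrac1{100}+o(1)\big).$$
By (4), $\gamma2^{-t}\varphi_0\psi_0=\mu$. So the mean in (12) is within $\mu/10$ of $\mu\mathbf 1[a=a^*]$, which proves (11).

(F) *Counting the vote.* Suppose (11) holds. Let
$$\Delta^{(j)}=\frac1{N_j}\sum_{v\text{ in stage }j}\operatorname{sgn}(v)f_v,$$
taken $j$ steps after the vote. In the ideal run, the firing of earlier stages is independent of the edges into stage $j$. Condition on that firing, and suppose inductively that $G\Delta^{(j-1)}=O(1/q)$.

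Pair off firing neurons of opposite signs in stage $j-1$. The input to a positive neuron of stage $j$ is then a sum $W+W'$ of independent parts. The paired part $W$ is symmetric, with $\mathbb EW^2\le w_j^2d=o(1)$. The unpaired part $W'$ is $\pm w_j$ times a binomial variable. Its mean is $\nu=G\Delta^{(j-1)}/(\gamma\varphi_0)$, and $\mathbb E|W'|^3=O(|\nu|(\nu^2+w_j^2))$.

We have $\mathbb E\Phi(W)=\frac12$ and
$$|\Phi(W+W')-\Phi(W)-\varphi_0W'|\le|W'|\,(W^2+W'^2).$$
So the neuron fires with probability $\frac12+(1+o(1))G\Delta^{(j-1)}$. A negative neuron fires with the complementary probability. The neurons of stage $j$ are conditionally independent, so w.o.p.
$$\Delta^{(j)}=(1+o(1))G\Delta^{(j-1)}\pm L/\sqrt m.$$
The last term is $o(G\mu)$, because $G\ge q^2$. By induction $\Delta^{(j)}=G^j(\Delta_a+o(\mu))$. Since $G^J\mu=1/q$, this also justifies the inductive supposition, and it gives
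$$\big|q\Delta^{(J)}-\mathbf 1[a=a^*]\big|\le\tfrac14.$$

At any time, Proposition 1(ii) shows that w.o.p. an answer neuron receives $q^2$ times the signed average of stage $J$, to within $o(1)$. When the hold gate is off, the neuron therefore decides correctly, with margin $q/4-o(q)$. At other times this input is at most $q^2/2+o(1)$, and the hold gate suppresses it.

There are $O(qn^c)$ instances of (11), and all other failure probabilities are negligible. The union bound completes the proof. $\blacksquare$

## X. Realizing Associations and Programs: Possibilities

**Theorem 2** *Under (2), the Voting Mechanism has capacity $C=\lfloor C_0/(D+2)\rfloor=\Theta(nd^2/(k^2\log n))$ at strength $1/k$ and constant delay. With the same probability guarantee, no weight exceeds $(\ln n)^2/k$ in magnitude.*

**Proof** We use one table. A source may be reassociated many times, but a key may be updated only $2q$ times. We therefore keep version numbers.

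Let $\nu$ be the number of associate requests so far with source $X$. Write its digits as $\nu_1,\dots,\nu_D$, most significant first. Store $\nu_i$ under the key
$$(X,\ i,\ \nu_1,\dots,\nu_{i-1},0,\dots,0),$$
treating blank as zero. Store the $i$th digit of the current target under $(X,D+i,\nu)$.

A recall finds $\nu$ with $D$ successive reads. It answers blank if $\nu=0$, and otherwise finds the target with $D$ more reads.

An associate request finds $\nu$, increments it, and stores the target under $D$ unused keys. In the increment, one digit increases and all later digits become zero. Those later digits now have prefixes that have never been used, so their keys are already blank. Hence only one counter key changes, by at most one subtraction and one addition.

Each counter key changes at most $q-1$ times, each target key is updated once, and each request makes at most $D+2$ updates. The schedule is legal, and Theorem 1 applies. $\blacksquare$

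A chain of $j$ associations is evaluated by $j$ successive recalls, in $O(j)$ steps. The guarantee covers all recalls together, so chains may be as long as the lifetime permits.

A subtraction does not cancel the misfires that occurred during the corresponding addition. Noise thus accumulates with every update, even if little information is retained. The next theorem removes the resulting limit on the number of revisions.

**Theorem 3** *Under (2), every program can be run in real time with $C'=\lfloor C/2\rfloor$ cells at strength $1/k$, with no weight exceeding $(\ln n)^2/k$ in magnitude. The program may also use a separate association memory of capacity $C$.*

**Proof** The controller holds the registers and executes the instructions. One table provides the separate association memory. The other two, called *old* and *new*, associate cell addresses with words as in Theorem 2.

A store writes to new. A load consults new, then old if the answer is blank, and returns zero if both are blank.

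Divide the stores into phases of $C'$ each. After the $i$th store of a phase, also load cell $i$ and write its value to new. By the end of the phase, new holds the current value of every cell. We then clear old and exchange the two roles.

Each of these tables receives at most $2C'\le C$ associations between clears. Each instruction takes $O(1)$ steps. Theorem 1 applies. $\blacksquare$

We now turn to the remaining primitives of [V94, V17]. *Supervised memorization* makes a given item the response to the conjunction of two others. *Hierarchical memorization* does the same with a new item allocated by the system. *Inductive learning* fits a threshold function of $j$ given source items to labelled examples of a target. Count an association as one wire, a conjunction as two, and such a threshold function as $j$.

**Corollary 3.1** *Under (2), there is a constant $\lambda>0$ such that one network of strength $1/k$ supports any interleaving of the four primitives with at most $\lambda nd^2/(k^2\log n)$ wires. Over $n^c$ steps, with probability at least $1-n^{-c}$:*

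*(a) each association and conjunction is acquired from one presentation, and is acquired and recalled in $O(1)$ steps;*

*(b) each example for a threshold function takes $O(j)$ steps, and the hypothesis is exactly the one the perceptron algorithm would produce on that task alone;*

*(c) any acyclic composition of the acquired subcircuits can be evaluated in time linear in its number of wires.*

**Proof** Take words long enough to hold two items and a tag. Keep a record in the rewritable cells for each item used and each subcircuit, with size proportional to the number of wires in the latter case. Use the association memory as a directory from items and pairs to records. New items come from a reserved range, by a counter. This gives (a).

The record of a threshold function lists its sources and its integer perceptron weights, each of which fits in a word. Updating it uses no new space and changes no other record. This gives (b).

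For (c), link each item to the subcircuits that have it as target. Evaluate by depth-first search, stamping each computed value with the number of the query so that it is computed once. Theorem 3 runs this program. $\blacksquare$

## XI. Realizing Associations by Any Mechanism: Limitations

The following bound permits real weights of unlimited precision. Its proof makes no use of how the weights were obtained. It therefore also applies to an offline algorithm that knows the graph and all the associations.

**Theorem 4** *Let $d\ge(\ln n)^2$. Every mechanism with capacity $C$ at strength $1/k$ and delay $\tau$ satisfies*
$$C\,(c\log_2n-2)\le nd\log_2\!\left(1+\frac{\tau d}{k^2}\right)+O(n).$$

**Proof** Associate $C$ fixed distinct sources with independent uniform targets $\mathbf Y=(Y_1,\dots,Y_C)$. Let $w$ be the resulting weight vector. Let $\Sigma$ be the resulting states and firing bits, which take $O(n)$ bits to describe. Let $\mathcal G$ consist of the graph and the initial choices of the mechanism. It is independent of $\mathbf Y$.

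If $w$ violates (1), replace it by zero. Define
$$\tilde w=w+\zeta,$$
where $\zeta$ has independent centered Gaussian coordinates of variance $1/(2d\tau)$. If some indegree exceeds $2d$, an event of negligible probability, set $\tilde w=0$ instead.

(A) *The perturbed weights carry little information.* Fix $\mathcal G$ with all indegrees at most $2d$. A Gaussian maximizes entropy for a given second moment. With (1), this bounds the mutual information between $\mathbf Y$ and $\tilde w$ by
$$\frac{|E|}2\log_2\!\left(1+\frac{2d\tau\cdot nd}{k^2|E|}\right).$$
This expression increases with $|E|$, and $|E|\le2nd$. Therefore
$$I(\mathbf Y;\tilde w,\Sigma\mid\mathcal G)\le nd\log_2(1+\tau d/k^2)+O(n). \tag{13}$$

(B) *The perturbed weights suffice for recall.* Given $\tilde w$, draw independent centered Gaussian vectors $\zeta_1,\dots,\zeta_\tau$, with independent coordinates of variance $1/(2d)$. Let $\bar\zeta$ be their average, and put
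$$w^{(j)}=\tilde w+\zeta_j-\bar\zeta.$$
Each coordinate of $w^{(j)}-w=\zeta+\zeta_j-\bar\zeta$ has variance $1/(2d)$. For different $j$ the covariance is zero. Being jointly Gaussian, these errors are independent. They are also independent of $\mathbf Y,w,\Sigma$, given $\mathcal G$.

Simulate a recall starting from $\Sigma$, using $w^{(j)}$ at step $j$. A neuron with $r\le2d$ firing inputs receives its true weighted sum plus fresh Gaussian noise of variance $r/(2d)$. Add independent Gaussian noise of variance $1-r/(2d)$, and generate misfires as usual. Different neurons have disjoint sets of incoming edges, so their noises are independent. The simulation thus has exactly the distribution of a recall with the weights held at $w$.

By Definition 1, each $Y_i$ can therefore be recovered from $\tilde w,\Sigma,\mathcal G$ with error probability at most $2n^{-c}$. By Fano's inequality its conditional entropy is at most $2$ bits. The targets are independent, so the left side of (13) is at least $C(c\log_2n-2)$. $\blacksquare$

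**Corollary 4.1** *Fix any sufficiently large constant delay.*

*(a) Under (2), the optimal capacity at strength $1/k$ is $\Theta(nd^2/(k^2\log n))$.*

*(b) If also every individual weight must have magnitude at most $1/k$, the same holds to within a factor $O((\log n)^4)$.*

*(c) If $n^{2\delta}\le d\le n/(\ln n)^2$ and $1\le k\le\sqrt d$, the optimal capacity is between $\Omega(nd/\log n)$ and $O(nd)$.*

**Proof** The upper bounds follow from Theorem 4, whose $O(n)$ term is of lower order in each case. For the lower bounds apply Theorem 2: as stated for (a), with $kL^2$ and $\delta/2$ in place of $k$ and $\delta$ for (b), and with $\sqrt d$ in place of $k$ for (c). $\blacksquare$

## XII. Conclusion

In this model the value of synaptic strength changes at $1/\sqrt d$. Below that strength, capacity is proportional to its square. Above it, up to the scale of the noise itself, at most a logarithmic factor remains to be gained. The same scaling of weights arises, for dynamical reasons, in balanced networks [vVS96]. Here it arises from storage alone. Constant misfire rates, repeated revision, and the passage from association to general computation each cost only a constant factor in capacity.

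The constants in our construction are large, and we make no numerical claim for networks of cortical size. We have not shown that the same capacity is attainable with synapses of only a few values, with sparse activity, or with each neuron purely excitatory or inhibitory. The mechanism also evaluates subcircuits one at a time. How many can be evaluated at once, without reducing capacity, remains open.

The construction bears on experiment as well. In the Expansive Mechanism single spikes have large effects. In the Voting Mechanism a stored association barely alters the response of any one storage neuron, and appears only in a weighted sum over the population. A failure to find strong synapses, or individually informative storage neurons, would therefore not by itself rule out a capacity of the order of one bit per synapse.

## References

[AMS99] Alon, N., Matias, Y. & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, *58*, 137–147.

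[BBG01] Bogacz, R., Brown, M. W. & Giraud-Carrier, C. (2001). Model of familiarity discrimination in the perirhinal cortex. *J. Comput. Neurosci.*, *10*, 5–23.

[DPV23] Dabagia, M., Papadimitriou, C. H. & Vempala, S. S. (2023). Computation with sequences of assemblies in a model of the brain. arXiv:2306.03812.

[FV09] Feldman, V. & Valiant, L. G. (2009). Experience-induced neural circuits that achieve high capacity. *Neural Computation*, *21*, 2715–2754.

[GSD+09] Greve, A., Sterratt, D. C., Donaldson, D. I., Willshaw, D. J. & van Rossum, M. C. W. (2009). Optimal learning rules for familiarity detection. *Biological Cybernetics*, *100*, 11–19.

[HvC93] Hinton, G. E. & van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. *Proc. COLT*, 5–13.

[K88] Kanerva, P. (1988). *Sparse Distributed Memory*. MIT Press.

[KF18] Kushnir, L. & Fusi, S. (2018). Neural classifiers with limited connectivity and recurrent readouts. *J. Neurosci.*, *38*, 9900–9924.

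[LMP17] Lynch, N., Musco, C. & Parter, M. (2017). Neuro-RAM unit with applications to similarity testing and compression in spiking neural networks. arXiv:1706.01382.

[O83] Overmars, M. H. (1983). *The Design of Dynamic Data Structures*. Springer.

[T13] Thorup, M. (2013). Simple tabulation, fast expanders, double tabulation, and high independence. *Proc. 54th FOCS*, 90–99. arXiv:1311.3121.

[V94] Valiant, L. G. (1994). *Circuits of the Mind*. Oxford University Press.

[V05] Valiant, L. G. (2005). Memorization and association on a realistic neural model. *Neural Computation*, *17*, 527–555.

[V17] Valiant, L. G. (2017). Capacity of neural networks for lifelong learning of composable tasks. *Proc. 58th FOCS*. doi:10.1109/FOCS.2017.41.

[vN56] von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 43–98.

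[vVS96] van Vreeswijk, C. & Sompolinsky, H. (1996). Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science*, *274*, 1724–1726.

[WBLH69] Willshaw, D. J., Buneman, O. P. & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, *222*, 960–962.
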